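\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent{\it #1.}}{\hfill$\square$\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\mm}{\mathfrak{m}}

\begin{document}
\title{\bf Recovering State-Dependent Order Flows from Price-Move and Fill Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queueing models of a limit order book turn order flow intensities into two tables indexed by queue sizes: the probability that the next mid-price move is upward, and the probability that an order at the best quote is filled before the price moves. We ask whether the intensities can be recovered from these tables, although neither records any time. The two best queues are independent birth--death processes with arbitrary positive state-dependent rates. We assume that each empties almost surely and that its depletion time diverges with its initial size. We prove that the exact, infinite price-move table then determines all arrival rates and total departure rates up to the unit of time, with exactly one family of exceptions. In that family no orders arrive inside the spread, arrival rates are proportional to queue size, departure rates are affine, and one parameter is invisible. As a consequence, we find all models in this class for which queue imbalance is the exact probability of an upward move. The fill table determines the rates that enter it up to the unit of time with no exceptions, provided that the time to reach the front of the queue also diverges with the initial position.
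\end{abstract}

\section{Introduction}

Short-term execution decisions rest on two probabilities: that the price will move in a given direction, and that a resting order will be filled first. Both depend strongly on the sizes of the best queues, and both are commonly reported as tables indexed by those sizes. Queueing models explain such tables in terms of the rates at which orders arrive, trade and are cancelled.

Cont et al.~(2010) computed both probabilities by Laplace transforms, for constant arrival rates and cancellations proportional to queue size. Cont and de Larrard (2013) studied constant rates in detail. Huang et al.~(2015) and Muni Toke and Yoshida (2017) documented that intensities depend on the state of the book. Lokin and Yu (2024) derived the two tables for general state-dependent rates and assessed their model by comparing them with empirical frequencies. Their framework has four free sequences of rates, which raises the converse question. If a model reproduces a table, must it have the right order flow? Or can a change in arrivals be offset by changes in cancellations and on the other side of the book?

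A second line of work describes the price-move table through the queue imbalance, the share of the bid in the total volume at the best quotes. Avellaneda et al.~(2011) showed that the imbalance is the exact probability of an upward move for Brownian queues with correlation $-1$. Yang and Zhu (2015) observed a linear dependence on imbalance in data where the correlation is far from $-1$, and fitted a diffusion with imbalance-dependent coefficients. It is thus of interest to know which independent queues produce the imbalance formula.

The inverse results for birth--death processes that we know of use observed times. The spectral representation of Karlin and McGregor (1957a) implies that the law of the depletion time from state $1$ determines the rates. Hlibiciuc (2026) also recovers rates from passage-time laws, Yamato and Yano (2022) recover initial distributions, and Bal and Chou (2004) treat diffusions. Without times, Blumenthal et al.~(1962) showed that the family of \emph{all} hitting distributions determines a Markov process up to a time change. A price-move table is much less: it is a single harmonic function, and it only says which of two unobserved clocks rings first. Danait et al.~(2026) study a different identification problem, that of individual fills given an aggregate path of the book.

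In this paper we solve the inverse problem for \emph{regular} queues, those that empty almost surely and whose depletion time diverges with the initial size. We assume no parametric form, monotonicity or symmetry between the two sides. The tables are taken to be known exactly at all queue sizes. Market orders and cancellations enter the tables only through their sum, so it is this total departure rate that we recover. The results, which to our knowledge are new, are the following.
\begin{itemize}
\item If orders arrive inside the spread, the price-move table determines every rate up to a common factor.
\item If they do not, the same holds except for an explicit family of linear order flows. We describe all regular models that share a table (Theorem~\ref{thm:price}), and in particular all those whose table is the queue imbalance (Corollary~\ref{cor:imbalance}).
\item The fill table determines every rate that enters it up to a common factor, with no exceptions, if the time to reach the front of the queue diverges with the position (Theorem~\ref{thm:fill}).
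\item Divergence of the depletion time cannot be dropped from Theorem~\ref{thm:price}. Rates that grow geometrically give further models with equal tables (Proposition~\ref{prop:geometric}).
\end{itemize}

Section~\ref{sec:model} defines the model and the tables, and Section~\ref{sec:prelim} collects the spectral tools. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:examples} gives consequences and the counterexample, and Section~\ref{sec:conclusion} concludes. Auxiliary proofs are in the appendix.

\section{Limit Order Book Model}\label{sec:model}

\subsection{The Best Quotes as a Pair of Queues}

We fix the spread and follow the book until the first change of the mid-price. As in Section~4 of Lokin and Yu (2024), orders have unit size and the two best queues are independent birth--death processes. When the ask queue holds $n\ge1$ orders, a limit order joins at rate $\lambda_n>0$. An order leaves at rate $d_n=\mu_n+\phi_n>0$, the sum of the market order and cancellation rates. With $\Delta g(n)=g(n+1)-g(n)$, the generator acts on functions $g$ on $\mathbb N_0$ by
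\[
Lg(n)=\lambda_n\Delta g(n)-d_n\Delta g(n-1),\qquad n\ge1 .
\]
A prime always marks the corresponding object for the bid queue, and never a derivative. Independently of the queues, orders arrive inside the spread at rate $\Lambda\ge0$ on each side. We put $\kappa=2\Lambda$, so that $\kappa=0$ when the spread is one tick. A \emph{model} is a triple $\M=(L,L',\kappa)$. Linear combinations of models are formed rate by rate.

Let $\sigma_n$ be the depletion time of the ask queue started at $n$. It is the sum of independent passage times $\tau_j$ from $j$ to $j-1$, for $1\le j\le n$. We write
\[
\psi_j(s)=\EE e^{-s\tau_j},\qquad f_n(s)=\EE e^{-s\sigma_n}=\prod_{j=1}^n\psi_j(s),\qquad f_0=1 .
\]
A queue is \emph{regular} if
\begin{itemize}
\item[(C1)] it reaches $0$ almost surely, that is, $\sum_n\prod_{j\le n}d_j/\lambda_j=\infty$;
\item[(C2)] $\sigma_n\to\infty$ in probability as $n\to\infty$.
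\end{itemize}
A model is regular if both its queues are. Since $\tau_j$ stochastically dominates an exponential variable of rate $d_j$, condition (C2) holds whenever $\sum_n1/d_n=\infty$. This covers all departure rates of at most linear growth.

\subsection{Price-Move and Fill Tables}

The \emph{price-move table} $u(m,n)$, $m,n\ge1$, is the probability that the next move is upward when the ask holds $m$ orders and the bid holds $n$. An arrival inside the spread is equally likely to move the price either way, so
\begin{equation}\label{eq:u}
u(m,n)=\tfrac12+\tfrac12\EE\big[e^{-\kappa\sigma_m};\sigma_m<\sigma'_n\big]-\tfrac12\EE\big[e^{-\kappa\sigma'_n};\sigma'_n<\sigma_m\big].
\end{equation}
Exchanging the two sides replaces $u(m,n)$ by $1-u(n,m)$. Every statement about one side therefore has a mirror image for the other.

It is convenient to work with
\begin{equation}\label{eq:v}
v(m,n)=\tfrac12\EE\big[e^{-\kappa\sigma_m}+e^{-\kappa\sigma'_n};\ \sigma_m<\sigma'_n\big],\qquad m,n\ge0 .
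\end{equation}
For $m,n\ge1$ we have $u(m,n)=v(m,n)+\frac12(1-f'_n(\kappa))$. For a regular model, $v(m,n)\to0$ as $m\to\infty$. Hence the table determines $v$, the sequence $f'_n(\kappa)$ and, by symmetry, the sequence $f_m(\kappa)$. In particular it shows whether $\kappa=0$, in which case $v=u$.

On functions of $(m,n)$, let $L$ act on $m$ and $L'$ on $n$. Under (C1), the Markov property and optional stopping show that $v$ is the unique bounded solution, for $m,n\ge1$, of
\begin{equation}\label{eq:dirichlet}
(L+L'-\kappa)v(m,n)=0,\qquad v(m,0)=0,\qquad v(0,n)=\tfrac12\big(1+f'_n(\kappa)\big).
\end{equation}
Note that \eqref{eq:v} gives $v(0,0)=0$.

Now consider a sell order in position $m$ of the ask queue that is never cancelled. Its position falls from $j$ to $j-1$ at a rate $e_j>0$, and it is filled at the time $\epsilon_m$ when the position reaches $0$. Lokin and Yu take $e_j=d_j$; we allow any rates. The \emph{fill table} is the probability of a fill before the mid-price moves,
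\begin{equation}\label{eq:w}
w(m,n)=\EE\big[e^{-\kappa\epsilon_m};\ \epsilon_m<\sigma'_n\big],\qquad m,n\ge1 .
\end{equation}
Multiplying all rates by a constant changes neither table, so at best the rates can be recovered up to the unit of time.

\subsection{Linear Order Flows}

For $\theta,\theta',r,r'>0$ and $0\le\eta<\min(\theta,\theta')$, define the \emph{linear model} $\mathcal L(\theta,\theta',r,r';\eta)$ by $\kappa=0$ and
\begin{equation}\label{eq:linear}
\lambda_n=(\theta-\eta)n,\quad d_n=\theta(n-1+r),\qquad
\lambda'_n=(\theta'-\eta)n,\quad d'_n=\theta'(n-1+r').
\end{equation}
The departure rates are affine, as in Cont et al.~(2010), but arrivals are proportional to queue size. Let $\Gamma_a$ denote a gamma variable of shape $a$ and scale $1$; all gamma variables in a formula are independent.

\begin{proposition}\label{prop:linear}
Put $h_\eta(t)=(e^{\eta t}-1)/\eta$ and $h_0(t)=t$. In a linear model, $h_\eta(\sigma_n)$ has the law of $\Gamma_n/(\theta\Gamma_r)$, and likewise on the bid side. The model is regular, and its table
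\begin{equation}\label{eq:beta}
u(m,n)=\PP\left[\frac{\Gamma_m}{\theta\,\Gamma_r}<\frac{\Gamma'_n}{\theta'\,\Gamma'_{r'}}\right]
\end{equation}
does not depend on $\eta$.
\end{proposition}

This follows from the classical solution of linear birth--death processes (Kendall, 1948; Karlin and McGregor, 1958), and a short verification is in the appendix. Our main task is to show that no other ambiguity exists among regular models.

\section{Preliminaries on First-Passage Times}\label{sec:prelim}

\subsection{Spectral Representation}

Consider a queue satisfying (C1). Define polynomials $R_n$ of degree $n-1$ by $R_0=0$, $R_1=1$ and $LR(s)=-sR(s)$. Put $\pi_1=1$ and $\pi_{n+1}=\pi_n\lambda_n/d_{n+1}$. We use the following results of Karlin and McGregor (1957a, 1957b). The queue killed at $0$ has transition function
\[
P_{ij}(t)=\pi_j\int e^{-st}R_i(s)R_j(s)\,\chi(ds),
\]
where $\chi$ is a probability measure on $(0,\infty)$ with infinite support and finite moments, for which the $R_n$ are orthogonal. The semigroup is $e^{-tH}$, where $H$ is self-adjoint on $\ell^2(\pi)$ and unitarily equivalent to multiplication by $s$ on $L^2(\chi)$. The density of $\sigma_n$ is $d_1P_{n1}(t)$. Thus $\nu(ds)=d_1\chi(ds)/s$ is a probability measure, and
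\begin{equation}\label{eq:KM}
\PP[\sigma_n>t]=\int e^{-st}R_n(s)\,\nu(ds),\qquad \int sR_n(s)\,\nu(ds)=d_1\mathbf 1_{\{n=1\}} .
\end{equation}

As is customary for orthogonal polynomials (Chihara, 1978), we list the lowest points of the spectrum:
\[
\gamma_1=\inf\operatorname{supp}\nu,\qquad \gamma_{k+1}=\inf\big(\operatorname{supp}\nu\cap(\gamma_k,\infty)\big).
\]
These numbers are finite and nondecreasing, and the sequence is constant once it repeats a value. Since $\nu$ has no atom at $0$, the equality $\gamma_1=0$ forces $\gamma_k=0$ for all $k$. For $s>0$ put
\[
\rho_m(s)=\frac{1-\psi_{m+1}(s)}{s}.
\]
A first-step argument and the definition of $\rho_m$ give, for the function $f(s):m\mapsto f_m(s)$,
\begin{equation}\label{eq:Lf}
Lf(s)(m)=sf_m(s),\qquad \Delta f(s)(m)=-s\rho_m(s)f_m(s).
\end{equation}

\begin{lemma}\label{lem:passage}
For a regular queue:
\begin{itemize}
\item[(i)] $\sum_k(1+\gamma_k)^{-1}=\infty$;
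\item[(ii)] $f_m(s_2)/f_m(s_1)\to0$ as $m\to\infty$, whenever $0\le s_1<s_2$;
\item[(iii)] $s\psi_j(s)$ is nondecreasing, $\rho_m(s)$ is strictly decreasing, and $\psi_j(s)\ge d_j/(\lambda_j+d_j+s)$.
\end{itemize}
Parts (ii) and (iii) also hold for a pure-death process with $\sum_j1/d_j=\infty$.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\subsection{A Triangular Basis}

Let $\Pi_k(s)=\prod_{j<k}(s-\gamma_j)$, with $\Pi_1=1$. On the support of $\nu$ we have $\Pi_{k+1}=\Pi_k\cdot(s-\gamma_k)_+$. So $\Pi_k\nu$ is a positive measure with infinite support, whose lowest point is $\gamma_k$. Define functions $p_k$ on $\mathbb N_0$ by the Newton expansion
\begin{equation}\label{eq:newton}
R_n(s)=\sum_{k=1}^n(-1)^{k-1}p_k(n)\,\Pi_k(s),
\end{equation}
with $p_k(n)=0$ for $n<k$, and $p_0=0$. Products of this type are the spectral polynomials of Micchelli and Willoughby (1979). They underlie the intertwinings of finite birth--death chains with one-directional chains in Fill (2009) and Diaconis and Miclo (2009). The point here will be that the $p_k$ can be read from the table.

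\begin{lemma}\label{lem:basis}
For a regular queue, $p_k(k)=1/(\lambda_1\cdots\lambda_{k-1})$ and
\begin{equation}\label{eq:bidiag}
Lp_k=-\gamma_kp_k+p_{k-1}.
\end{equation}
The function $p_1$ is strictly increasing and unbounded, and
\begin{equation}\label{eq:convex}
\Delta p_1(m)>\gamma_1\rho_m(s)\,p_1(m)\qquad(m\ge1,\ s>0).
\end{equation}
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\section{Recovering the Order Flow}\label{sec:main}

Our first theorem lists all coincidences between price-move tables.

\begin{theorem}\label{thm:price}
Two regular models $\M$ and $\Mt$ have the same price-move table if and only if, for some $c>0$, either
\begin{itemize}
\item[(a)] $\Mt=c\,\M$, or
\item[(b)] $\M=\mathcal L(\theta,\theta',r,r';\eta)$ and $\Mt=c\,\mathcal L(\theta,\theta',r,r';\tilde\eta)$ for some $\theta,\theta',r,r',\eta,\tilde\eta$.
\end{itemize}
\end{theorem}

Sufficiency follows from Proposition~\ref{prop:linear}. For necessity, we first let the ask queue become long, which shows that both bid generators are bidiagonal in the same basis $(p'_k)$. We then let the index $k$ become large, which compares the departure rates on the two sides. This settles the case $\kappa>0$. For $\kappa=0$ it leaves only the arrival rates undetermined, and the first three basis functions then force the linear form.

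\subsection{Information Carried by Long Queues}\label{sec:long}

Let $\M$ be regular, and put $\omega(s)=\frac12\big(1+\frac{s}{s+\kappa}\big)\in[\frac12,1]$. Condition on $\sigma_m$ in \eqref{eq:v}, and apply \eqref{eq:KM} and \eqref{eq:newton} to the bid queue. For $m,n\ge0$ this gives
\begin{equation}\label{eq:expansion}
v(m,n)=\sum_{k=1}^n(-1)^{k-1}q_k(m)\,p'_k(n),\qquad
q_k(m)=\int f_m(s+\kappa)\,\omega(s)\,\Pi'_k(s)\,\nu'(ds)>0 .
\end{equation}
In particular $v(m,1)=q_1(m)$. Let $\mm_{k,m}$ be the probability measure proportional to $f_m(s+\kappa)\omega\Pi'_k\nu'$, and let $S_k(m)$ be its mean. Then
\begin{equation}\label{eq:S}
\frac{q_{k+1}(m)}{q_k(m)}=S_k(m)-\gamma'_k>0,\qquad (L-\kappa)q_k(m)=S_k(m)q_k(m),
\end{equation}
the second identity being for $m\ge1$.

\begin{proposition}\label{prop:common}
For each $k$, $S_k(m)\to\gamma'_k$ as $m\to\infty$. The table determines each $p'_k$ up to a positive factor, and
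\begin{equation}\label{eq:p1limit}
p'_1(n)=\lim_{m\to\infty}\frac{v(m,n)}{v(m,1)} .
\end{equation}
If a regular model $\Mt$ has the same table, then with $b'_k=\tilde\lambda'_k/\lambda'_k$,
\begin{equation}\label{eq:common}
\tilde L'p'_k=-\tilde\gamma'_k\,p'_k+b'_{k-1}\,p'_{k-1}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. The measure $\mm_{k,0}$ has a finite mean and charges $[\gamma'_k,\gamma'_k+\varepsilon]$. Since $f_m$ is decreasing, there is a constant $C$, independent of $m$, with
\[
S_k(m)-\gamma'_k\le2\varepsilon+C\,\frac{f_m(\gamma'_k+2\varepsilon+\kappa)}{f_m(\gamma'_k+\varepsilon+\kappa)} .
\]
Lemma~\ref{lem:passage}(ii) gives the first claim, so $q_{k+1}(m)/q_k(m)\to0$.

Let $v_k$ be the sum in \eqref{eq:expansion} with its first $k-1$ terms removed. Then $v_1=v$ and
\[
\frac{p'_k(n)}{p'_k(k)}=\lim_{m\to\infty}\frac{v_k(m,n)}{v_k(m,k)},\qquad
v_{k+1}(m,n)=v_k(m,n)-v_k(m,k)\frac{p'_k(n)}{p'_k(k)} .
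\]
By induction, $v$ determines every $p'_k/p'_k(k)$. The case $k=1$ is \eqref{eq:p1limit}. If $\Mt$ has the same table, comparing values at $n=k$ gives $p'_k=b'_1\cdots b'_{k-1}\tilde p'_k$. Now \eqref{eq:common} is \eqref{eq:bidiag} for $\tilde L'$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\M$ and $\Mt$ be regular with the same table. Suppose that the real linear combination $\hat\M=a\M+\tilde a\Mt$ has positive birth and death rates, that $\hat\kappa\ge0$, and that $\hat Lp_1\le0$ and $\hat L'p'_1\le0$. Then $\hat\M$ is regular and has the same table.
\end{lemma}

\begin{proof}
By optional stopping, the $\hat L$-queue started at $n$ reaches $N$ before $0$ with probability at most $p_1(n)/p_1(N)$. This tends to $0$ as $N\to\infty$, which gives (C1). The same holds for $\hat L'$.

The bounded sequence $g(n)=f'_n(\kappa)=\tilde f'_n(\tilde\kappa)$ satisfies $g(0)=1$ and $\hat L'g=\hat\kappa g$. Hence $g(n)=\hat f'_n(\hat\kappa)$. By linearity, $v$ solves \eqref{eq:dirichlet} for $\hat\M$, so the tables agree.

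Finally, $\hat\sigma'_1$ is at least the first holding time of the bid queue. So \eqref{eq:v} gives $v(m,1)\ge\frac12\hat f_m(\hat\kappa+\hat\lambda'_1+\hat d'_1)$. As $v(m,1)\to0$, the ask queue satisfies (C2). The bid queue is treated symmetrically.
\end{proof}

\subsection{Comparison of Two Models}\label{sec:comparison}

\begin{lemma}\label{lem:large}
Fix $m\ge1$. The measures $\mm_{k,m}$ increase with $k$ in the likelihood ratio order, and
\begin{equation}\label{eq:interlace}
S_k(m)\le S_k(0)\le S_{k+m}(m),\qquad
\liminf_{k\to\infty}\ \gamma'_k\left(\frac1{S_k(m)}-\frac1{S_k(0)}\right)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Up to constants, $d\mm_{k+1,m}/d\mm_{k,m}$ is $(s-\gamma'_k)_+$, which is nondecreasing, and $d\mm_{k,m}/d\mm_{k,0}$ is $f_m(s+\kappa)$, which is decreasing. Also $d\mm_{k+m,m}/d\mm_{k,0}$ is proportional to
\[
\prod_{j=1}^m\Big[(s+\kappa)\psi_j(s+\kappa)\Big]\,\frac{(s-\gamma'_{k+j-1})_+}{s+\kappa},
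\]
which is nondecreasing by Lemma~\ref{lem:passage}(iii). This proves the ordering and the two inequalities.

Suppose that $\gamma'_k/S_k(m)-\gamma'_k/S_k(0)\ge\varepsilon>0$ for all large $k$. Since $\gamma'_k<S_k(m)$, it follows that
\[
S_k(m)\le(1-\varepsilon)S_k(0),\qquad \gamma'_k\ge\varepsilon S_k(m).
\]
Put $\Phi_k=q_k(m)/q_k(0)$. By \eqref{eq:S},
\[
\frac{\Phi_{k+1}}{\Phi_k}=\frac{S_k(m)-\gamma'_k}{S_k(0)-\gamma'_k}\le\frac{S_k(m)}{S_k(0)}\le1-\varepsilon .
\]
On the other hand, Jensen's inequality and Lemma~\ref{lem:passage}(iii) give
\[
\Phi_k=\int f_m(s+\kappa)\,\mm_{k,0}(ds)\ge f_m\big(S_k(0)+\kappa\big)\ge c\,\big(1+S_k(0)\big)^{-m},
\]
with $c>0$ independent of $k$. Thus $S_k(0)$ grows at least geometrically. So does $\gamma'_{k+m}\ge\varepsilon S_{k+m}(m)\ge\varepsilon S_k(0)$, which contradicts Lemma~\ref{lem:passage}(i) for the bid queue.
\end{proof}

Now let $\M$ and $\Mt$ be regular with the same table. Define
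\[
\alpha_m=\tilde d_m/d_m,\qquad \beta_m=\alpha_m\lambda_m-\tilde\lambda_m,
\]
and similarly $\alpha'_n$ and $\beta'_n$. For any function $g$,
\begin{equation}\label{eq:alphabeta}
\tilde Lg(m)=\alpha_mLg(m)-\beta_m\Delta g(m).
\end{equation}
By \eqref{eq:Lf}, in particular,
\begin{equation}\label{eq:symbol}
\tilde Lf(s)(m)=sf_m(s)\big(\alpha_m+\beta_m\rho_m(s)\big).
\end{equation}

We say that $\M$ \emph{dominates} $\Mt$ on the bid side if $\lambda'_k\ge\tilde\lambda'_k$ and $\gamma'_k\ge\tilde\gamma'_k$ for all $k$. By Lemma~\ref{lem:cone}, the sum $\M+\Mt$ is regular and has the same table. By \eqref{eq:common}, its spectral points are $\gamma'_k+\tilde\gamma'_k$. So the sum dominates $\Mt$ on the bid side, and likewise on the ask side.

\begin{proposition}\label{prop:key}
Suppose that $\M$ dominates $\Mt$ on the bid side. Let $a$ be a real number with $\tilde\kappa=a\kappa$, and put $K=\tilde L-aL$ and $K'=\tilde L'-aL'$. Then, for $m,k\ge1$,
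\begin{equation}\label{eq:Kq}
\frac{Kq_k(m)}{S_k(m)q_k(m)}=b'_k-a+\frac{\tilde\gamma'_k-b'_k\gamma'_k}{S_k(m)} .
\end{equation}
Moreover there are numbers $\Omega_k\in[1,2]$, all equal to $1$ if $\kappa=0$, such that for every $m\ge1$
\begin{equation}\label{eq:key}
\liminf_{k\to\infty}\left|\frac{Kq_k(m)}{S_k(m)q_k(m)}-(\alpha'_1-a)\,\Omega_k\right|=0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:bidiag}, \eqref{eq:expansion} and \eqref{eq:common}, for $m\ge0$ and $n\ge1$,
\[
-K'v(m,n)=\sum_{k=1}^n(-1)^{k-1}c_k(m)p'_k(n),\qquad c_k=(\tilde\gamma'_k-a\gamma'_k)q_k+(b'_k-a)q_{k+1}.
\]
By \eqref{eq:S}, the ratio $c_k(m)/(S_k(m)q_k(m))$ equals the right side of \eqref{eq:Kq} for every $m\ge0$. For $m\ge1$ we have $(K+K')v=0$ by \eqref{eq:dirichlet}. Since the $p'_k$ are triangular, $c_k(m)=Kq_k(m)$, which proves \eqref{eq:Kq}.

We next compute $c_k(0)$. The operator $K'$ annihilates $n\mapsto\frac12(1+f'_n(\kappa))$. This function differs from $v(0,\cdot)$ only at $n=0$, where it equals $1$ rather than $0$. Hence, by \eqref{eq:KM},
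\[
-K'v(0,n)=(\alpha'_1-a)\,d'_1\mathbf 1_{\{n=1\}}=(\alpha'_1-a)\int sR'_n(s)\,\nu'(ds).
\]
Expanding $R'_n$ by \eqref{eq:newton} yields
\[
\frac{c_k(0)}{S_k(0)q_k(0)}=(\alpha'_1-a)\,\Omega_k,\qquad
\Omega_k=\frac{\int s\,\Pi'_k\,d\nu'}{\int s\,\omega\,\Pi'_k\,d\nu'} .
\]
Domination gives $|\tilde\gamma'_k-b'_k\gamma'_k|\le\gamma'_k$. So the absolute value in \eqref{eq:key} is at most $\gamma'_k\big(1/S_k(m)-1/S_k(0)\big)$, and Lemma~\ref{lem:large} applies.
\end{proof}

\subsection{Spreads with Inside Arrivals}

\begin{proposition}\label{prop:wide}
If two regular models have the same table and $\kappa>0$, then they are proportional.
\end{proposition}

\begin{proof}
Replacing $\M$ by $\M+\Mt$, we may assume domination on both sides. Put $a=\tilde\kappa/\kappa$. Since $f_m(\kappa)=\tilde f_m(\tilde\kappa)$, formula \eqref{eq:symbol} at $s=\kappa$ gives
\begin{equation}\label{eq:atkappa}
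\beta_m=-\frac{\alpha_m-a}{\rho_m(\kappa)},\qquad\text{and likewise}\qquad \beta'_n=-\frac{\alpha'_n-a}{\rho'_n(\kappa)} .
\end{equation}
Therefore
\[
Kf(s)(m)=(\alpha_m-a)\,sf_m(s)\left(1-\frac{\rho_m(s)}{\rho_m(\kappa)}\right).
\]
The last factor is positive for $s>\kappa$. By \eqref{eq:expansion}, $Kq_k(m)$ thus has the sign of $\alpha_m-a$, for every $k$.

Suppose that $\alpha'_1>a$. By \eqref{eq:key}, for each $m$ some $Kq_k(m)$ is positive. Hence $Kv(m,1)=Kq_1(m)>0$, and so $K'v(m,1)<0$. Dividing by $v(m,1)$ and using \eqref{eq:p1limit}, we obtain $K'p'_1(1)\le0$. But \eqref{eq:alphabeta}, \eqref{eq:atkappa} and \eqref{eq:convex} give
\[
K'p'_1(1)=(\alpha'_1-a)\left(\frac{\Delta p'_1(1)}{\rho'_1(\kappa)}-\gamma'_1\right)>0,
\]
a contradiction. The case $\alpha'_1<a$ is excluded in the same way, with the inequalities reversed.

So $\alpha'_1=a$ and $\beta'_1=0$, which means that $K'$ vanishes at $n=1$. Then $Kq_1(m)=-K'v(m,1)=0$ for all $m$. This forces $\alpha_m=a$ and $\beta_m=0$, that is, $K=0$. By symmetry $K'=0$.
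\end{proof}

\subsection{Spreads without Inside Arrivals}

From now on $\kappa=0$. We first show that the departure rates are always identified.

\begin{proposition}\label{prop:death}
Let two regular models with $\kappa=0$ have the same table. Then all the ratios $\alpha_m$ and $\alpha'_n$ are equal. The numbers $\beta_m$ and $\beta'_n$ are all zero, all positive, or all negative.
\end{proposition}

\begin{proof}
The conclusion for $(\M+\Mt,\Mt)$ implies the conclusion for $(\M,\Mt)$, so we assume domination on both sides. By \eqref{eq:symbol},
\[
\frac{\tilde Lq_k(m)}{S_k(m)q_k(m)}=\alpha_m+\beta_mD_k(m),\qquad
D_k(m)=\frac{\int s\rho_m(s)\,\mm_{k,m}(ds)}{\int s\,\mm_{k,m}(ds)} .
\]
Here $D_k(m)$ is the mean of the strictly decreasing function $\rho_m$ under the size-biased version of $\mm_{k,m}$. Passing from $k$ to $k+1$ reweights this nondegenerate measure by the strictly increasing function $s-\gamma'_k$. So $D_k(m)$ decreases strictly in $k$, to a limit $D(m)\ge0$. Proposition~\ref{prop:key} with $a=0$, together with its mirror image, gives
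\begin{equation}\label{eq:top}
\alpha_m+\beta_mD(m)=\alpha'_1,\qquad \alpha'_n+\beta'_nD'(n)=\alpha_1 .
\end{equation}
The numerator of $D_k(m)$ is $\int(1-\psi_{m+1})\,d\mm_{k,m}$, which lies in $(0,1]$ and is nondecreasing in $k$. Hence $D(m)=0$ if and only if $S_k(m)\to\infty$ as $k\to\infty$. By \eqref{eq:interlace}, this condition does not depend on $m$. The same is true of $D'$.

Now write out $(\tilde L+\tilde L')v(m,1)=0$. Using \eqref{eq:alphabeta} on the bid side, $L'v=-Lv$ and \eqref{eq:top}, we get
\[
\beta_m\big(D_1(m)-D(m)\big)S_1(m)q_1(m)=\beta'_1\big(v(m,2)-v(m,1)\big).
\]
Every factor other than $\beta_m$ and $\beta'_1$ is positive. So each $\beta_m$ has the sign of $\beta'_1$, and by symmetry each $\beta'_n$ has the sign of $\beta_1$.

If this common sign is zero, \eqref{eq:top} finishes the proof. Otherwise, add the two equations \eqref{eq:top} at $m=n=1$ to get $\beta_1D(1)+\beta'_1D'(1)=0$. This forces $D(1)=D'(1)=0$. So $D$ and $D'$ vanish identically, and \eqref{eq:top} again finishes the proof.
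\end{proof}

If the $\beta$'s vanish, we are in case (a) of Theorem~\ref{thm:price}. Otherwise, after rescaling one model and possibly exchanging the two, we are in the setting of the next proposition, which completes the proof of the theorem.

\begin{proposition}\label{prop:rigid}
Let two regular models with $\kappa=0$ have the same table and the same departure rates. Suppose that $\tilde\lambda_n>\lambda_n$ and $\tilde\lambda'_n>\lambda'_n$ for all $n$. Then both are linear models, with the same $\theta,\theta',r,r'$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a model with no spectral gap.}
By \eqref{eq:bidiag} and the mirror image of \eqref{eq:common},
\[
(\tilde\lambda_m-\lambda_m)\Delta p_1(m)=(\gamma_1-\tilde\gamma_1)p_1(m).
\]
So $\gamma_1>\tilde\gamma_1\ge0$, and $\zeta=\tilde\gamma_1/\gamma_1$ lies in $[0,1)$. The same holds for $\zeta'=\tilde\gamma'_1/\gamma'_1$. By \eqref{eq:symbol} and \eqref{eq:convex},
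\[
(\tilde L-\zeta L)f(s)(m)=(1-\zeta)\,sf_m(s)\left(1-\frac{\gamma_1\rho_m(s)p_1(m)}{\Delta p_1(m)}\right)>0 .
\]
Thus $(\tilde L-\zeta L)v(m,1)>0$, and so $(\tilde L'-\zeta L')v(m,1)<0$. Dividing by $v(m,1)$ and letting $m\to\infty$ gives $-\tilde\gamma'_1+\zeta\gamma'_1\le0$, that is, $\zeta\le\zeta'$. By symmetry $\zeta=\zeta'$.

Put $\M^*=(\Mt-\zeta\M)/(1-\zeta)$. It has the same departure rates as $\M$ and strictly larger arrival rates, and its generators annihilate $p_1$ and $p'_1$ respectively. By Lemma~\ref{lem:cone} it is regular and has the same table. By \eqref{eq:common}, its lowest spectral point is $0$ on each side, so all its numbers $\gamma^*_k$ vanish.

\medskip\noindent\textbf{Step 2: recursions on one side.}
Let $\ell_n$ be the ask arrival rates of $\M^*$, and let $P_k$ be its ask basis. Put
\[
\delta_n=\ell_n-\lambda_n,\qquad J_n=\delta_n/\ell_n\in(0,1),\qquad \delta_0=0 .
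\]
By \eqref{eq:bidiag} and \eqref{eq:common}, $L^*P_k=P_{k-1}$ and $LP_k=-\gamma_kP_k+(1-J_{k-1})P_{k-1}$. Terms containing $P_0$ are zero. The equations for $L^*-L$ and for $L-(1-J_n)L^*$ at the state $n$ read
\begin{align}
\delta_n\Delta P_k(n)&=\gamma_kP_k(n)+J_{k-1}P_{k-1}(n),&& n\ge0,\label{eq:up}\\
J_nd_n\Delta P_k(n-1)&=\gamma_kP_k(n)+(J_{k-1}-J_n)P_{k-1}(n),&& n\ge1.\label{eq:down}
\end{align}
Subtract \eqref{eq:up} at $n$ from \eqref{eq:down} at $n+1$. For $k=1$ this gives
\begin{equation}\label{eq:d}
J_{n+1}d_{n+1}=\delta_n+\gamma_1,\qquad n\ge0 .
\end{equation}
For the index $k+1$, in view of \eqref{eq:d}, it gives
\begin{equation}\label{eq:three}
(\gamma_{k+1}-\gamma_1)\Delta P_{k+1}(n)+J_k\Delta P_k(n)=J_{n+1}P_k(n+1),\qquad n\ge0 .
\end{equation}
Multiply \eqref{eq:three} at $n$ by $\ell_n$, and subtract $d_n$ times \eqref{eq:three} at $n-1$. The left side becomes a combination of $L^*P_{k+1}$ and $L^*P_k$. We obtain the first of the following identities for $n\ge1$; the second restates \eqref{eq:up}:
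\begin{align*}
\ell_nJ_{n+1}P_k(n+1)&=(\gamma_{k+1}-\gamma_1+d_nJ_n)P_k(n)+J_kP_{k-1}(n),\\
\ell_nJ_nP_k(n+1)&=(\gamma_k+\delta_n)P_k(n)+J_{k-1}P_{k-1}(n).
\end{align*}
Let $x_n=P_2(n)/P_1(n)$, so that $x_1=0$. Let $\eta_1=\gamma_2-\gamma_1\ge0$ and $\eta_2=\gamma_3-\gamma_2$. In each identity, subtract $x_n$ times the case $k=1$ from the case $k=2$:
\begin{align*}
\ell_nJ_{n+1}P_1(n+1)\Delta x_n&=(\eta_2x_n+J_2)P_1(n),\\
\ell_nJ_nP_1(n+1)\Delta x_n&=(\eta_1x_n+J_1)P_1(n).
\end{align*}
By the second line and induction, $x_n$ is strictly increasing. Dividing the two lines, and using $\delta_nP_1(n+1)=(\delta_n+\gamma_1)P_1(n)$ in the second, we find
\begin{equation}\label{eq:J}
\frac{J_{n+1}}{J_n}=\frac{\eta_2x_n+J_2}{\eta_1x_n+J_1},\qquad (\delta_n+\gamma_1)\Delta x_n=\eta_1x_n+J_1 .
\end{equation}
Finally, insert $\Delta P_2(n)=P_1(n+1)\Delta x_n+x_n\Delta P_1(n)$ in \eqref{eq:three} with $k=1$. Using \eqref{eq:J} and $(\delta_n+\gamma_1)\Delta P_1(n)=\gamma_1P_1(n+1)$, we get
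\begin{equation}\label{eq:x}
\gamma_2\,\Delta x_n=J_{n+1},\qquad n\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 3: the sequence $J_n$ is constant.}
We claim that $x_n\to\infty$. Suppose instead that $x_n\le C$ for some $C>0$, and put $g=2CP_1-P_2$. Then $g(0)=0$, $g\ge C$ on $n\ge1$, and $L^*g=-P_1\le-g/(2C)$. So $e^{t/(2C)}g$, evaluated along the $L^*$-queue, is a nonnegative supermartingale. Therefore $\PP[\sigma^*_1>t]=O(e^{-t/(2C)})$. By \eqref{eq:KM} this contradicts $\gamma^*_1=0$.

By \eqref{eq:J} and \eqref{eq:x}, for $n\ge2$,
\[
J_{n+1}-J_n=\gamma_2(x_n-x_{n-1})\,G(x_n),\qquad G(x)=\frac{(\eta_2-\eta_1)x+J_2-J_1}{\eta_1x+J_1}.
\]
If $G$ is not identically zero, then for large $x$ it has a fixed sign and $|G(x)|\ge c/x$ for some $c>0$. The series $\sum(x_n-x_{n-1})/x_n$ diverges because $x_n\uparrow\infty$. It would follow that $|J_n|\to\infty$, although $0<J_n<1$. Hence $G\equiv0$, and by \eqref{eq:J} all the $J_n$ equal a constant $J$.

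Now \eqref{eq:x} gives $x_n=(n-1)J/\gamma_2$, and then \eqref{eq:J} gives $\delta_n=\eta_1n$. In particular $\eta_1>0$. With $\theta=\eta_1/J$ and $r=\gamma_1/\eta_1$, equation \eqref{eq:d} yields
\[
\ell_n=\theta n,\qquad \lambda_n=(\theta-\eta_1)n,\qquad d_n=\theta(n-1+r).
\]

\medskip\noindent\textbf{Step 4: matching the two sides.}
The bid side has the same form, with constants $\theta',r',\eta'_1$. Thus $\M^*=\mathcal L(\theta,\theta',r,r';0)$. By Proposition~\ref{prop:linear}, $u$ is also the table of $\mathcal L(\theta,\theta',r,r';\eta)$ for small $\eta>0$. Subtracting the equations \eqref{eq:dirichlet} for this model and for $\M$ from the one for $\M^*$, we obtain
\[
m\Delta_mu+n\Delta_nu=0,\qquad \eta_1m\Delta_mu+\eta'_1n\Delta_nu=0,
\]
where the subscript shows the variable in which the difference is taken. Since $\Delta_nu>0$, it follows that $\eta_1=\eta'_1$. Hence $\M=\mathcal L(\theta,\theta',r,r';\eta_1)$, and $\Mt=\zeta\M+(1-\zeta)\M^*=\mathcal L(\theta,\theta',r,r';\zeta\eta_1)$.
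\end{proof}

\subsection{Fill Probabilities at the Best Quotes}

The linear exception arises because both queues can be subjected to the same nonlinear change of clock. In the fill table one of the two processes has no arrivals, and the exception disappears.

\begin{theorem}\label{thm:fill}
Consider the triples $\big((e_j)_{j\ge1},L',\kappa\big)$ with $\sum_j1/e_j=\infty$ and a regular bid queue. Two such triples have the same fill table if and only if they are proportional.
\end{theorem}

\begin{proof}
Only necessity needs proof. By (C2), $w(m,\infty)=\prod_{j\le m}e_j/(e_j+\kappa)$, so the table determines each ratio $\kappa/e_j$. Weighting an exponential time of rate $e_j$ by $e^{-\kappa t}$ changes its rate to $e_j+\kappa$. Therefore $w(m,n)/w(m,\infty)$ is the fill table of $\big((e_j+\kappa),L',0\big)$. It thus suffices to treat $\kappa=\tilde\kappa=0$.

In that case $w$ is the function \eqref{eq:v} for an ask queue with $\lambda_m=0$ and $d_m=e_m$. The proofs of Proposition~\ref{prop:common}, Lemma~\ref{lem:large} and Proposition~\ref{prop:key} use the ask queue only through \eqref{eq:dirichlet}, \eqref{eq:Lf} and parts (ii) and (iii) of Lemma~\ref{lem:passage}. All of these remain valid.

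Let two triples have the same table. We check that their sum, marked by a hat, is again an admissible triple with that table. As in Lemma~\ref{lem:cone}, the function $p'_1$ gives (C1) for its bid queue, and then \eqref{eq:dirichlet} identifies its table as $w$. The limit $w(m,1)\to0$ gives $\sum1/\hat e_j=\infty$. The limit $\hat f'_n(\hat e_1)=1-w(1,n)\to0$ gives (C2). We may therefore assume domination on the bid side.

Here $\beta_m=0$, so $\tilde Lq_k(m)=\alpha_mS_k(m)q_k(m)$. By \eqref{eq:key} with $a=0$, every $\alpha_m$ equals $\alpha'_1$. Now take $a=\alpha'_1$, so that $K=0$ and the right side of \eqref{eq:Kq} vanishes for all $m\ge1$. The sequence $S_k(m)$ is not constant in $m$, since it exceeds $\gamma'_k$ and converges to it. Hence $b'_k=a$ for every $k$. The equation $K'w=0$ now reduces to
\[
(\tilde d'_n-ad'_n)\big(w(m,n)-w(m,n-1)\big)=0,
\]
and the second factor is positive. So $\tilde L'=aL'$.
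\end{proof}

\section{Consequences and Examples}\label{sec:examples}

\subsection{Standard Specifications and Queue Imbalance}

\begin{remark}
In Models I and III of Lokin and Yu (2024), the best queues have a constant arrival rate $\lambda>0$ and departure rates $\mu+\theta n$. They are regular if $\theta>0$, or if $\theta=0$ and $\lambda\le\mu$. The latter is the case of Cont and de Larrard (2013). In Model II, $\log\lambda_n$ is a quadratic polynomial in $\log(1+n)$, so $\lambda_n$ is never proportional to $n$. None of these models is linear. Whenever one of them is regular, Theorem~\ref{thm:price} shows that its price-move table determines it up to the unit of time, among all regular models and not only within its parametric family.
\end{remark}

\begin{corollary}\label{cor:imbalance}
A regular model has $u(m,n)=n/(m+n)$ for all $m,n\ge1$ if and only if $\kappa=0$ and
\[
\lambda_n=\lambda'_n=\lambda n,\qquad d_n=d'_n=\theta n\qquad\text{for some }0<\lambda\le\theta .
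\]
\end{corollary}

\begin{proof}
We have $\PP[\Gamma_m\le y\Gamma_1]=(y/(1+y))^m$. So $\Gamma_m/\Gamma_1$ is distributed as the maximum of $m$ independent variables with a common continuous law. For $r=r'=1$ and $\theta=\theta'$, formula \eqref{eq:beta} therefore equals $n/(m+n)$. Theorem~\ref{thm:price} lists all regular models with this table.
\end{proof}

\begin{remark}
Take $e_1=d_1$. In a linear model, one fill probability then resolves the remaining ambiguity. Indeed $h_\eta(t)$ is strictly increasing in $\eta$ for $t>0$. By Proposition~\ref{prop:linear}, $w(1,1)=1-\EE e^{-d_1\sigma'_1}$ is thus strictly decreasing in $\eta$. So the price-move table and $w(1,1)$ together determine \emph{every} regular model up to the unit of time. For the models of Corollary~\ref{cor:imbalance}, $w(1,1)$ rises from $1/2$ to $\int_0^\infty e^{-t}(1+t)^{-1}dt\approx0.596$ as $\lambda/\theta$ goes from $0$ to $1$, while the price-move table stays fixed.
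\end{remark}

\subsection{Queues That Empty Quickly from Any Size}

The following models satisfy (C1), are not linear, and are not proportional to one another. They show that (C2) cannot be omitted from Theorem~\ref{thm:price}.

\begin{proposition}\label{prop:geometric}
Fix $z>1$. The models with $\kappa=0$ and
\[
d_n=d'_n=z^{n-1},\qquad \lambda_n=\lambda'_n=c\,(z^n-z^{-n}),\qquad 0<c\le1/z,
\]
satisfy {\rm(C1)} and all have the same price-move table.
\end{proposition}

\begin{proof}
Condition (C1) holds because $d_n\ge\lambda_n$. Let $u$ be the table of the pure-death pair $c=0$, with $u(0,n)=1$ and $u(m,0)=0$ for $m,n\ge1$. Put
\[
X(m,n)=u(m-1,n)-u(m,n),\qquad Y(m,n)=u(m,n)-u(m,n-1).
\]
Equation \eqref{eq:dirichlet} says that $d_mX(m,n)=d_nY(m,n)$. Let $I(m,n)$ be this common value divided by $(d_1\cdots d_m)(d_1\cdots d_n)$. Set $X$, $Y$ and $I$ equal to zero on the axes. For $(m,n)\ne(1,1)$ we have $X(m,n)+Y(m,n)=Y(m-1,n)+X(m,n-1)$, which becomes
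\[
(d_m+d_n)I(m,n)=I(m-1,n)+I(m,n-1).
\]
Let $\delta_j=z^j-z^{-j}$. Since $\delta_m+\delta_n=(d_{m+1}+d_{n+1})(1-z^{-m-n})$, this recursion is solved by
\[
I(m+1,n+1)=I(1,1)\,\frac{\prod_{j=1}^{m+n}(1-z^{-j})}{(\delta_1\cdots\delta_m)(\delta_1\cdots\delta_n)},\qquad m,n\ge0 .
\]
Thus $\delta_mI(m+1,n)=\delta_nI(m,n+1)$, and so $\delta_mX(m+1,n)=\delta_nY(m,n+1)$. The arrival terms in $(L+L')u$ therefore cancel, and $u$ solves \eqref{eq:dirichlet} for every $c$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For independent regular queues, the probabilities of the next price move determine the arrival and total departure rates up to the unit of time, except in the linear family, where exactly one further parameter is lost. Fill probabilities have no such exception when $\sum1/e_j=\infty$. Within this class, exact agreement with a table is therefore evidence about the order flow itself. The most prominent exception is the table given by the queue imbalance, which fixes the form of the rates but not the ratio of arrivals to departures.

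Our proofs use arbitrarily long queues and exact probabilities. They give no error bounds for a finite or noisy table, and we have not classified the coincidences that occur when (C2) fails. Both questions remain open here.

\appendix
\section{Proofs}

\subsection{Proposition~\ref{prop:linear}}

\begin{proof}
Let $F_0=1$ and $F_n(y)=\PP[\Gamma_n\le y\Gamma_r]$. This is the probability that a Poisson variable with random mean $y\Gamma_r$ is at least $n$. Hence
\[
F_n(y)=\sum_{j\ge n}N_j(y),\qquad N_j(y)=\frac{r(r+1)\cdots(r+j-1)}{j!}\,\frac{y^j}{(1+y)^{r+j}} .
\]
We have $\partial_yF_n=nN_n/y$ and $(n-1+r)N_{n-1}=nN_n(1+y)/y$. Therefore
\[
LF(n)=d_nN_{n-1}-\lambda_nN_n=(\theta+\eta y)\,\partial_yF_n .
\]
The function $y(t)=\theta h_\eta(t)$ solves $dy/dt=\theta+\eta y$ with $y(0)=0$. So $F_n(y(t))$ is a bounded solution of the backward equation, with the initial and boundary values of $\PP[\sigma_n\le t]$. Linear rates are nonexplosive, so the two functions coincide. Regularity follows, and so does \eqref{eq:beta}, because the same increasing function $h_\eta$ is applied to both depletion times.
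\end{proof}

\subsection{Lemma~\ref{lem:passage}}

\begin{proof}
Let $G_s(i,j)=\int_0^\infty e^{-st}P_{ij}(t)\,dt$. By the strong Markov property, $G_0(n,j)\le G_0(j,j)$, and $G_s(n,j)=G_s(j,j)f_n(s)/f_j(s)$ for $j\le n$.

(i) If the series converges, then $\gamma_k\to\infty$. The spectrum of $H$ then consists of the simple eigenvalues $\gamma_k$, and $\gamma_1>0$. For every $n$,
\[
\EE\sigma_n=\sum_jG_0(n,j)\le\sum_jG_0(j,j)=\operatorname{tr}H^{-1}=\sum_k\gamma_k^{-1}<\infty .
\]
This contradicts (C2).

(ii) For $s>0$ we have $\sum_jG_s(j,j)=\operatorname{tr}(H+s)^{-1}=\infty$. Otherwise the spectrum would be discrete and $\sum_k(\gamma_k+s)^{-1}$ would be finite, contrary to (i). By the Markov property,
\[
-\partial_sf_n(s)=\EE\big[\sigma_ne^{-s\sigma_n}\big]=\sum_jG_s(n,j)f_j(s)\ge f_n(s)\sum_{j\le n}G_s(j,j).
\]
Integrating over $(s_1,s_2)$ gives
\[
\log\frac{f_n(s_1)}{f_n(s_2)}\ge(s_2-s_1)\sum_{j\le n}G_{s_2}(j,j)\longrightarrow\infty .
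\]

(iii) Apply \eqref{eq:KM} to the queue absorbed at $j-1$. It shows that $\tau_j$ is a mixture of exponential laws, with some mixing measure $\nu_j$ on $(0,\infty)$. Thus
\begin{equation}\label{eq:mixture}
\psi_j(s)=\int\frac{x}{x+s}\,\nu_j(dx),\qquad \rho_m(s)=\int\frac{\nu_{m+1}(dx)}{x+s},
\end{equation}
which gives both monotonicity claims. The lower bound is the contribution of the paths whose first jump is downward.

For a pure-death process, $\psi_j(s)=d_j/(d_j+s)$ and (iii) is immediate. The ratio in (ii) equals $\prod_{j\le m}\big(1-\frac{s_2-s_1}{d_j+s_2}\big)$, which tends to $0$ when $\sum1/d_j=\infty$.
\end{proof}

\subsection{Lemma~\ref{lem:basis}}

\begin{proof}
The leading coefficient of $R_k$ is $(-1)^{k-1}/(\lambda_1\cdots\lambda_{k-1})$, which gives $p_k(k)$. Insert \eqref{eq:newton} in $LR=-sR$, use $s\Pi_k=\Pi_{k+1}+\gamma_k\Pi_k$, and compare coefficients to obtain \eqref{eq:bidiag}. The zeros of the orthogonal polynomial $R_n$ lie in $(\gamma_1,\infty)$, so $p_1(n)=R_n(\gamma_1)>0$ for $n\ge1$.

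If $\gamma_1=0$, then $\Delta p_1(n)=\prod_{j\le n}d_j/\lambda_j$, and the remaining claims follow from (C1). If $\gamma_1>0$, then $e^{\gamma_1t}p_1$, evaluated along the queue, is a nonnegative supermartingale. Optional stopping gives
\[
p_1(m+1)\ge p_1(m)\,\EE e^{\gamma_1\tau_{m+1}}\ge p_1(m)\big(1+\gamma_1\EE\tau_{m+1}\big),\qquad m\ge1 .
\]
Thus $p_1$ is strictly increasing, and $p_1(n)\ge\EE e^{\gamma_1(\tau_2+\cdots+\tau_n)}\to\infty$ by (C2). Finally, $\rho_m(s)<\EE\tau_{m+1}$ by \eqref{eq:mixture}, which proves \eqref{eq:convex}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ARS} M.~Avellaneda, J.~Reed and S.~Stoikov (2011). Forecasting prices from Level-I quotes in the presence of hidden liquidity. \emph{Algorithmic Finance} 1, 35--43.
\bibitem{BC} G.~Bal and T.~Chou (2004). On the reconstruction of diffusions from first-exit time distributions. \emph{Inverse Problems} 20, 1053--1065.
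\bibitem{BGM} R.~M.~Blumenthal, R.~K.~Getoor and H.~P.~McKean (1962). Markov processes with identical hitting distributions. \emph{Illinois J. Math.} 6, 402--420.
\bibitem{Ch} T.~S.~Chihara (1978). \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach.
\bibitem{CL} R.~Cont and A.~de Larrard (2013). Price dynamics in a Markovian limit order market. \emph{SIAM J. Financial Math.} 4, 1--25.
\bibitem{CST} R.~Cont, S.~Stoikov and R.~Talreja (2010). A stochastic model for order book dynamics. \emph{Operations Research} 58, 549--563.
\bibitem{DZB} R.~Danait, Y.~Zamora and I.~Boier (2026). Same book, different fills: partial identification of FIFO execution from aggregate order books. arXiv:2609.13597.
\bibitem{DM} P.~Diaconis and L.~Miclo (2009). On times to quasi-stationarity for birth and death processes. \emph{J. Theoret. Probab.} 22, 558--586.
\bibitem{Fi} J.~A.~Fill (2009). The passage time distribution for a birth-and-death chain: strong stationary duality gives a first stochastic proof. \emph{J. Theoret. Probab.} 22, 543--557.
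\bibitem{Hl} A.~Hlibiciuc (2026). The characteristics of finite projections of certain stochastic processes and queues. arXiv:2610.38339.
\bibitem{HLR} W.~Huang, C.-A.~Lehalle and M.~Rosenbaum (2015). Simulating and analyzing order book data: the queue-reactive model. \emph{J. Amer. Statist. Assoc.} 110, 107--122.
\bibitem{KMa} S.~Karlin and J.~McGregor (1957a). The differential equations of birth-and-death processes, and the Stieltjes moment problem. \emph{Trans. Amer. Math. Soc.} 85, 489--546.
\bibitem{KMb} S.~Karlin and J.~McGregor (1957b). The classification of birth and death processes. \emph{Trans. Amer. Math. Soc.} 86, 366--400.
\bibitem{KMc} S.~Karlin and J.~McGregor (1958). Linear growth, birth and death processes. \emph{J. Math. Mech.} 7, 643--662.
\bibitem{Ke} D.~G.~Kendall (1948). On the generalized ``birth-and-death'' process. \emph{Ann. Math. Statist.} 19, 1--15.
\bibitem{LY} F.~Lokin and F.~Yu (2024). Fill probabilities in a limit order book with state-dependent stochastic order flows. arXiv:2403.02572, version of February 2026.
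\bibitem{MW} C.~A.~Micchelli and R.~A.~Willoughby (1979). On functions which preserve the class of Stieltjes matrices. \emph{Linear Algebra Appl.} 23, 141--156.
\bibitem{TY} I.~Muni Toke and N.~Yoshida (2017). Modelling intensities of order flows in a limit order book. \emph{Quantitative Finance} 17, 683--701.
\bibitem{YY} K.~Yamato and K.~Yano (2022). Reproduction of initial distributions from the first hitting time distribution for birth-and-death processes. arXiv:2203.12260.
\bibitem{YZ} T.-W.~Yang and L.~Zhu (2015). A reduced-form model for level-1 limit order books. arXiv:1508.07891.
\end{thebibliography}

\end{document}
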